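\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\W}{\mathsf W}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sech}{sech}

\title{Load--Reserve Wasserstein Propagation beyond Isotropic Noise,\\ with Sharp Load Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyu and Huang bound the Wasserstein error of a diffusion sampler through a load $\Lambda$, which measures how much the learned drift expands before it becomes contractive. Their theorem needs scalar nondegenerate noise. Read in $\W_1$, it multiplies the initial error by $e^{\Lambda}$ and a persistent score error by $e^{2\Lambda}$. We improve both its conclusion and its scope. Under the same hypotheses and at the same rate, the first factor becomes polynomial and the second becomes $e^{\Lambda/2}$, up to polynomial terms. We then remove the isotropy assumption, a problem they leave open: the diffusion matrix may be anisotropic, state dependent and of any rank. The load is measured against the noise available in the direction of separation, and the contraction rate remains $e^{-(1+o(1))\Lambda}$. The proof replaces reflection by a symmetric feedback control of expected energy at most $2\Lambda$. All bounds are dimension free. Gaussian mixtures show that the exponents $\Lambda$ and $\Lambda/2$ are optimal.
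\end{abstract}

\section{Introduction}

A score-based sampler follows a learned reverse SDE. It starts from a slightly wrong law and receives score and solver errors along the way. A propagation theorem says how much of each error survives to the terminal time.

Lyu and Huang \cite{LH} prove such a theorem for noise $\sigma_tI$ with $0<\sigma_-\le\sigma_t\le\sigma_+$. Their input is a radial profile $\bar\kappa$ of the learned drift, summarized at a cutoff $R$ by a load and a reserve:
\begin{equation}\label{eq:load}
\Lambda_R=\frac1{2\sigma_-^2}\int_0^R[-\bar\kappa(r)]_+\,r\,dr<\infty,\qquad
m_R=\operatorname*{ess\,inf}_{r\ge R}\bar\kappa(r)>0 .
\end{equation}
They construct a concave cost with $a_Rr\le\varphi_R(r)\le r$, where $a_R=e^{-\Lambda_R-1/2}$. For the ideal law $\mu_t$, the implemented law $\widetilde\mu_t$, and score and solver residuals $\eta_t,\zeta_t$, they obtain
\begin{equation}\label{eq:LH}
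\W_{\varphi_R}(\widetilde\mu_T,\mu_T)\le e^{-\rho_RT}\W_{\varphi_R}(\widetilde\mu_0,\mu_0)+\int_0^Te^{-\rho_R(T-t)}(\eta_t+\zeta_t)\,dt,
\qquad \rho_R=a_R\Big(m_R\wedge\frac{\sigma_-^2}{R^2}\Big).
\end{equation}
Their bounds on $\W_2^2$ use only the $\W_1$ estimate obtained by dividing \eqref{eq:LH} by $a_R$.

This raises two questions. First, the load is paid once in the rate and again in the division by $a_R$. How much of this is necessary? Second, is there a load--reserve theorem for noise that is not scalar? The second question is left open in \cite{LH}. We answer both.

\begin{theorem}[Informal]
Let $\bar\eta_t,\bar\zeta_t$ be the residuals measured in units of the noise. In each of the two settings below, there are dimension-free constants $\rho,K,D$ such that
\[
\W_1(\widetilde\mu_T,\mu_T)\lesssim Ke^{-\rho T}\W_1(\widetilde\mu_0,\mu_0)+\mathcal R(\eta)+\mathcal R(\zeta),
\]
\[
\mathcal R(\eta)\asymp\min\Big\{K\int_0^Te^{-\rho(T-t)}\eta_t\,dt,\ \ D\Big(\int_0^Te^{-\rho(T-t)}\bar\eta_t^{\,2}\,dt\Big)^{1/2}\Big\}.
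\]
The constants $K$ and $D$ are polynomially bounded in the parameters of the model.
\begin{enumerate}
\item[(a)] Under the hypotheses of \eqref{eq:LH}, one has $\rho=\rho_R$.
\item[(b)] For a bounded Lipschitz diffusion matrix of any rank, and a learned flow with directional load $\Lambda$ and reserve $\alpha$, one has $\rho=\alpha e^{-\Lambda-O(1+\sqrt\Lambda)}$ up to a logarithmic factor.
\end{enumerate}
See Theorems~\ref{thm:iso}, \ref{thm:gen} and \ref{thm:main}.
\end{theorem}

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A certificate for general noise.} One pairwise inequality covers anisotropic, degenerate and state-dependent noise, in a metric that may vary with time and position. No rank condition or splitting of coordinates is needed.
\item \emph{Exponentially smaller error constants.} The exponential of the load enters only through the rate, and a persistent score error is amplified by $\rho^{-1/2}$ instead of $\rho^{-1}$.
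\item \emph{Matching examples.} Explicit score fields attain both exponents. They also attain the order of $K$ for inverse-radius profiles, the main class treated in \cite{LH}; see Table~\ref{tab}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & From \eqref{eq:LH} & This paper & Example (Prop.~\ref{prop:sharp})\\
\midrule
Factor on the initial $\W_1$ error & $e^{\Lambda}$ & $\Lambda$ & $\gtrsim\Lambda$\\
$\W_1$ error from a constant residual $\eta$ & $\Lambda e^{2\Lambda}\eta$ & $\Lambda e^{\Lambda/2}\eta$ & $\gtrsim\Lambda^{1/4}e^{\Lambda/2}\eta$\\
Contraction rate & $\Lambda^{-1}e^{-\Lambda}$ & $\Lambda^{-1}e^{-\Lambda}$ & $\lesssim\Lambda^{1/2}e^{-\Lambda}$\\
\bottomrule
\end{tabular}
\caption{Bounds uniform in $T$, up to universal constants, for $\bar\kappa(r)=1-\beta/r$, constant $\sigma$, $R=4\beta$ and $\Lambda=\beta^2/(4\sigma^2)\ge2$.}
\label{tab}
\end{table}

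\subsection{Technique overview}

When the noise is not scalar, reflection also moves the difference $X-Y$ sideways. This creates an unfavorable It\^o term of order $1/|X-Y|$. We instead drive both copies by the same noise and push them together with opposite controls $-v$ and $v$. The push is twice the size needed to cancel the expansion, and its expected energy is at most $2\Lambda$ over any horizon.

Girsanov's theorem removes the two controls by densities $\exp(\pm M-\frac12\langle M\rangle)$, where $M=\int v\cdot dB$. The smaller density is $\exp(-|M|-\frac12\langle M\rangle)$, whose mean is at least $e^{-\Lambda-\sqrt{2\Lambda}}$. This fraction of the two laws is brought together in each block of time, which gives the rate.

For the error constants we keep two bounds on a propagated test function: one proportional to $K|x-y|$ and one proportional to $D+|x-y|$. A short period of synchronous coupling flattens the function at large distances, so no inverse tail slope is paid. The second bound also gives Gaussian concentration at scale $D$. This lets us charge a whole interval of length $1/\rho$ by the square root of its residual energy.

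\section{Related work}

We group earlier results by the coupling or inequality they use.

\paragraph{Propagation for diffusion samplers.}
The separation of forcing, stability and reporting, and the cost $\varphi_R$, are taken from \cite{LH}. Girsanov bounds such as \cite{Chen} use the integrated squared score error, with no forgetting. Dupuis et al.\ \cite{Dupuis} obtain a $\W_1$ bound of the type \eqref{eq:LH} by reflection. They also obtain discounted squared-error bounds from logarithmic Sobolev inequalities. Our quadratic term has that form, but needs neither such an inequality nor ellipticity. Harris-type forgetting for samplers is studied in \cite{Strasman}.

\paragraph{Reflection and its extensions.}
Contraction in concave costs by reflection coupling \cite{LR} is developed in \cite{Eberle}. Switching between reflection and synchronous coupling is standard \cite{LW,EGZ}. Wang \cite{Wang} treats uniformly elliptic multiplicative noise, with constants governed by the smallest noise level. Explicit rates for constant degenerate noise are known for kinetic equations \cite{EGZ,Schuh} and under a splitting into forced and stable coordinates \cite{Zimmer,Mon}. We are not aware of a result for general diffusion matrices that retains the exact exponent of the scalar case. In another direction, Lu \cite{Lu} proves contraction in every $\W_p$ for gradient drifts with scalar noise. That result gives stronger metrics, with constants exponential in the barrier, and does not cover the noise considered here.

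\paragraph{Couplings by change of measure.}
Adding a control and removing it by Girsanov's theorem is the basis of \cite{ATW} and of generalized couplings \cite{HMS,BKS}. Our block iteration is a form of the weak Harris theorem \cite{HMS}. What we add is the directional certificate and a feedback whose energy matches the load exactly. The concentration step uses F\"ollmer's drift \cite{Follmer} in the manner of \cite{DGW}, followed by the duality argument of \cite{BG}. A transport inequality with an additive defect, also derived from synchronous coupling, appears in \cite{Lu}.

\section{Propagation inputs and directional load}

\subsection{Reverse diffusion and the residuals}

The learned flow on $\R^d$ is $dX_t=\widehat b_t(X_t)\,dt+\Sigma_t(X_t)\,dB_t$ for $t\in[0,T]$, where $\Sigma_t(x)\in\R^{d\times n}$. Its transition operators are $P_{s,t}$.

\begin{assumption}[In force throughout]
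The maps $\widehat b$ and $\Sigma$ are Borel, and Lipschitz in $x$ uniformly in $t$. Both $\widehat b_t(0)$ and $\Sigma_t(x)$ are bounded.
\end{assumption}

A \emph{forced process} is a continuous adapted solution, on any filtered probability space, of
\[
dZ_t=\{\widehat b_t(Z_t)+w_t\}\,dt+\Sigma_t(Z_t)\,dB_t ,
\]
where $w$ is progressively measurable. If $w=\Sigma(Z)u$ on an interval $[s,t]$, we say that $Z$ has \emph{control} $u$ there, and write $\|u\|^2=\E\int_s^t|u_\ell|^2d\ell$.

The ideal process $Y_t\sim\mu_t$, with drift $b_t$, is forced by $w_t=(b_t-\widehat b_t)(Y_t)$. The implemented process, with law $\widetilde\mu_t$, is forced by its solver residual.

\begin{definition}[Residuals]
For the ideal process, put $\eta_t=(\E|w_t|^2)^{1/2}$ and $\bar\eta_t=(\E|\Sigma_t(Y_t)^+w_t|^2)^{1/2}$. Here $\Sigma^+$ is the pseudoinverse, and $\bar\eta_t=\infty$ unless $w_t$ lies in the range of $\Sigma_t(Y_t)$ almost surely. Define $\zeta_t,\bar\zeta_t$ in the same way for the implemented process.
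\end{definition}

For scalar noise, $\bar\eta_t=\eta_t/\sigma_t$. In a score-based model, $\widehat b-b=\Sigma\Sigma^\top(s_\theta-\nabla\log p)$. The range condition then holds automatically, and $\bar\eta_t^{\,2}=\E|\Sigma^\top(s_\theta-\nabla\log p)|^2$ is the usual weighted score-matching loss.

\subsection{Two certificates}

\begin{definition}[Isotropic certificate \cite{LH}]\label{def:iso}
The noise is $\sigma_tI$ with $0<\sigma_-\le\sigma_t\le\sigma_+$. A Borel profile $\bar\kappa$ satisfies \eqref{eq:load} and
$\langle\widehat b_t(x)-\widehat b_t(y),x-y\rangle\le-\bar\kappa(|x-y|)|x-y|^2$ for a.e.\ $t$ and all $x\ne y$. The associated cost is given by $\varphi_R(0)=0$ and
\[
\varphi_R'(r)=\exp\Big\{-\frac1{2\sigma_-^2}\int_0^{r\wedge R}[-\bar\kappa(\ell)]_+\ell\,d\ell-\frac{r\wedge R}{2R}\Big\}.
\]
\end{definition}

For general noise, let $\mathcal L$ be the space-time generator of two learned copies driven by the same Brownian motion:
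\[
\mathcal LN=\partial_tN+\widehat b_t(x)\cdot\nabla_xN+\widehat b_t(y)\cdot\nabla_yN+\tfrac12\operatorname{tr}(S^\top\nabla^2N\,S),\qquad S=\begin{pmatrix}\Sigma_t(x)\\ \Sigma_t(y)\end{pmatrix}.
\]

\begin{definition}[Directional certificate]\label{def:gen}
A \emph{gauge} is a function $N\in C^{1,2}([0,T]\times\R^{2d})$ such that, for constants $\chi\ge1$ and $\sigma_+>0$,
\[
|x-y|^2\le N_t(x,y)\le\chi^2|x-y|^2,\qquad |\nu^x|,\,|\nu^y|\le\sigma_+\sqrt N ,
\]
where $\nu^x=\frac12\Sigma_t(x)^\top\nabla_xN$ and $\nu^y=\frac12\Sigma_t(y)^\top\nabla_yN$. Put $\nu=\frac12(\nu^x-\nu^y)$. A \emph{directional certificate} consists of a gauge, a reserve $\alpha>0$, and a nonincreasing function $k:[0,\infty)\to[0,L]$ such that, for a.e.\ $t$ and all $x,y$,
\begin{equation}\label{eq:cert}
\tfrac12\mathcal LN\le k(\sqrt N)\,|\nu|^2-\alpha N,\qquad\text{and}\qquad \Lambda:=\frac12\int_0^\infty k(r)\,r\,dr<\infty .
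\end{equation}
We call $\Lambda$ the \emph{directional load}. The certificate is \emph{additive} if $\Sigma_t$ does not depend on $x$ and $N_t$ depends only on $x-y$.
\end{definition}

For $N=|z|^2$ with $z=x-y$, and $\bar\Sigma=\frac12(\Sigma_t(x)+\Sigma_t(y))$, the inequality reads
\[
\langle\widehat b_t(x)-\widehat b_t(y),z\rangle+\tfrac12\|\Sigma_t(x)-\Sigma_t(y)\|_{\rm HS}^2\le k(|z|)\,|\bar\Sigma^\top z|^2-\alpha|z|^2 .
\]
So a pair may expand in proportion to the noise variance along its separation. The normalization agrees with \eqref{eq:load}. Indeed, an isotropic certificate with $\bar\kappa$ nondecreasing and bounded below gives a directional one with
\[
\alpha=m_R\wedge\frac{\sigma_-^2}{R^2},\qquad k=\frac{[-\bar\kappa]_++\alpha}{\sigma_-^2}\,\mathbf 1_{[0,R)},\qquad \Lambda\le\Lambda_R+\tfrac14 ,
\]
and then $\alpha e^{-\Lambda}\asymp\rho_R$.

\subsection{Two-scale stability}

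Both certificates will yield the following property, which is all that propagation uses.

\begin{definition}
The learned flow is \emph{$(\rho,K,D,\chi)$-stable}, where $\rho,K,D>0$ and $\chi\ge1$, if the following hold for all $0\le s\le t\le T$.
\begin{enumerate}
\item[(S1)] For all $x,y$, with $r=|x-y|$,
\[
\W_1(\delta_xP_{s,t},\delta_yP_{s,t})\le2e^{-\rho(t-s)}\min\{Kr,\ D+\chi r\}.
\]
\item[(S2)] Let $Z$ have control $u$ on $[s,t]$ and a deterministic starting point. Let $X$ be the unforced solution with the same starting point and Brownian motion. Then $\E|Z_t-X_t|\le D(1+\|u\|)$.
\end{enumerate}
\end{definition}

By Kantorovich duality, it suffices to check (S1) on $|P_{s,t}f(x)-P_{s,t}f(y)|$ for bounded $1$-Lipschitz $f$. We say that $f$ has \emph{modulus} $\omega$ if $|f(x)-f(y)|\le\omega(|x-y|)$ for all $x,y$.

\section{Main results: propagation with sharp load exponents}

We first build the coupling, then derive stability from each certificate, and finally insert the residuals. Proofs not given here are in the appendices.

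\subsection{Steering replaces reflection}

Given a directional certificate, let $\Phi$ be the standard normal distribution function and put
\begin{equation}\label{eq:p}
\lambda=\Lambda+\sqrt{2\Lambda},\qquad
p=\begin{cases}\Phi(-\sqrt{2\Lambda})&\text{if the certificate is additive},\\ e^{-1-\lambda}/(1+\lambda)&\text{otherwise}.\end{cases}
\end{equation}
In both cases $p\le\frac12$. The \emph{steered pair} solves
\[
dX=\widehat b(X)\,dt+\Sigma(X)(dB-v\,dt),\qquad dY=\widehat b(Y)\,dt+\Sigma(Y)(dB+v\,dt),
\]
where the feedback $v=k(\sqrt N)\,\nu$ is evaluated at the current pair.

\begin{lemma}[Steering]\label{lem:steer}
Suppose $k$ is Lipschitz. Start the steered pair from $(x,y)$ at time $s$, and fix $t\ge s$. Put $r=|x-y|$, $M=\int_s^tv\cdot dB$ and $\mathcal E^\pm=\exp(\pm M-\frac12\int_s^t|v|^2)$. Then:
\begin{enumerate}
\item[(i)] $\E|X_t-Y_t|\le\chi e^{-\alpha(t-s)}r$ and $\|v\|^2\le\min\{2\Lambda,\,L\chi^2r^2/2\}$.
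\item[(ii)] $P_{s,t}f(x)=\E[\mathcal E^+f(X_t)]$ and $P_{s,t}f(y)=\E[\mathcal E^-f(Y_t)]$ for bounded Borel $f$.
\item[(iii)] There is a random variable $0\le G\le\mathcal E^+\wedge\mathcal E^-$ with
\[
\E G=p,\qquad \E[G|X_t-Y_t|]\le(1+\lambda)\,p\,\chi e^{-\alpha(t-s)}r .
\]
\end{enumerate}
\end{lemma}

Thus a mass $p$ of the two laws can be matched at exponentially small distance. The laws themselves may be mutually singular.

\subsection{From certificates to stability}

\begin{theorem}[Scalar noise]\label{thm:iso}
Under an isotropic certificate, the learned flow is $(\rho_R,K_R,D_R,1)$-stable, where $\rho_R$ is as in \eqref{eq:LH} and
\[
K_R=\frac{R}{\varphi_R(R)}\le\frac1{a_R},\qquad D_R=R+\frac{\sigma_+}{\sqrt{m_R}} .
\]
If $\bar\kappa\ge-H$, then $K_R\le e^{3/4}\max\{1,R\sqrt H/\sigma_-\}$. If $\bar\kappa(r)=\alpha-\beta/r$ and $R=4\beta/\alpha$, then $K_R\le\sqrt e\,(1+8\Lambda_R)$.
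\end{theorem}

The first polynomial bound is always available. Indeed, if $H$ is a Lipschitz constant of $\widehat b$, then $\bar\kappa\vee(-H)$ is again a profile and its load is no larger.

\begin{theorem}[General noise]\label{thm:gen}
Under a directional certificate, the learned flow is $(\rho,K,D,\chi)$-stable with
\[
D=\sigma_+\sqrt{\frac{1+8\Lambda}{\alpha}},\qquad K=\chi\big(1+48D\sqrt L\big),\qquad \rho=\frac{\alpha\,p}{2\log\big(18\chi K(1+\lambda)\big)} ,
\]
where $\lambda$ and $p$ are given by \eqref{eq:p}.
\end{theorem}

For additive certificates, $p\asymp e^{-\Lambda}/\sqrt{1+\Lambda}$. Dropping isotropy and nondegeneracy then costs only a factor $\sqrt{1+\Lambda}$ and a logarithm in the rate.

\subsection{Propagation and terminal reporting}

\begin{theorem}[Propagation]\label{thm:main}
Suppose the learned flow is $(\rho,K,D,\chi)$-stable, for instance by Theorem~\ref{thm:iso} or Theorem~\ref{thm:gen}. Define
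\[
\mathcal R(\eta)=\min\Big\{2K\int_0^Te^{-\rho(T-t)}\eta_t\,dt,\ \ 34\chi D\Big(\int_0^Te^{-\rho(T-t)}\bar\eta_t^{\,2}\,dt\Big)^{1/2}\Big\},
\]
and define $\mathcal R(\zeta)$ likewise. Then
\begin{equation}\label{eq:main}
\W_1(\widetilde\mu_T,\mu_T)\le\Gamma:=2Ke^{-\rho T}\W_1(\widetilde\mu_0,\mu_0)+\mathcal R(\eta)+\mathcal R(\zeta).
\end{equation}
\end{theorem}

Under an isotropic certificate, the first entry of the minimum gives the $\W_1$ form of \eqref{eq:LH} with $2K_R$ in place of $1/a_R$. For $\eta_t\le\eta$, the second entry gives
\[
\mathcal R(\eta)\le34\,\frac{D_R}{\sigma_-}\,\eta\,\sqrt{T\wedge\rho_R^{-1}} .
\]
This contains no exponential of the load on horizons of polynomial length, and only $e^{\Lambda_R/2}$ on arbitrary horizons. Since $\W_{\varphi_R}\le\W_1$, it also halves the exponent of the long-time bound $\eta/\rho_R$ that \eqref{eq:LH} gives in its own cost.

\begin{corollary}[Terminal reporting]
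If $\mu_T$ and $\widetilde\mu_T$ are supported in a common set of diameter $D_0$, then $\W_2^2(\widetilde\mu_T,\mu_T)\le D_0\Gamma$. If $M_q=\int|x|^q\,d(\mu_T+\widetilde\mu_T)<\infty$ for some $q>2$, then
\[
\W_2^2(\widetilde\mu_T,\mu_T)\le2\,\Gamma^{\frac{q-2}{q-1}}M_q^{\frac1{q-1}} .
\]
\end{corollary}

\begin{proof}
Let $r$ be the distance under an optimal $\W_1$ coupling. In the first case $r^2\le D_0r$. In the second, H\"older's inequality gives $\E r^2\le(\E r)^{\frac{q-2}{q-1}}(\E r^q)^{\frac1{q-1}}$, and $\E r^q\le2^{q-1}M_q$.
\end{proof}

These are the corresponding reports of \cite{LH} without the division by $a_R$.

\subsection{When the certificate is supplied by the form of the drift}

A learned score always enters the drift through the diffusion matrix. A bounded score correction to a contractive drift therefore has finite directional load, whatever the rank of the noise.

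\begin{proposition}[Bounded corrections]\label{prop:supply}
Let $\Sigma_t$ be independent of $x$, and let $\widehat b_t=b_t^0+\Sigma_tF_t$. Let $Q$ be symmetric with $I\preceq Q\preceq\chi^2I$ and $\|Q^{1/2}\Sigma_t\|_{\rm op}\le\sigma_+$. Suppose that, for $z=x-y$ and positive constants $\alpha,\beta,J$,
\[
\langle b_t^0(x)-b_t^0(y),Qz\rangle\le-2\alpha\,z^\top Qz,\qquad |F_t(x)-F_t(y)|\le\beta\wedge J|z| .
\]
Then there is an additive certificate with reserve $\alpha$ and
\[
L=\frac{J^2}{4\alpha},\qquad \Lambda\le\frac{\beta^2}{8\alpha}\Big(\frac12+\log_+\frac{J\sigma_+}{\alpha}\Big).
\]
\end{proposition}

\begin{proof}
Take $N=z^\top Qz$, and put $r=\sqrt N$ and $\omega(r)=\beta\wedge Jr$. Then $\nu=\Sigma_t^\top Qz$ and $\frac12\mathcal LN\le\omega(r)|\nu|-2\alpha r^2$. For $r\ge R:=\beta\sigma_+/\alpha$, we have $\omega(r)|\nu|\le\alpha r^2$. For $r<R$, use $\omega|\nu|\le\alpha r^2+\omega^2|\nu|^2/(4\alpha r^2)$. Thus \eqref{eq:cert} holds with the nonincreasing function $k(r)=\omega(r)^2\mathbf 1_{\{r<R\}}/(4\alpha r^2)$. Integration gives the bound on $\Lambda$.
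\end{proof}

Every linear drift $b^0(x)=Ax$ whose eigenvalues have negative real part admits such a $Q$, by the Lyapunov equation. In particular, the proposition covers position--velocity samplers such as \cite{CLD} on windows where the learned score is the stationary Gaussian score plus a bounded Lipschitz term. There $Q$ is a $2\times2$ matrix tensored with the identity, so $\chi$ and $\alpha$ are dimension free at every positive friction.

\subsection{Why the exponents cannot be improved}

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $d=1$, $\sigma^2=2$ and $h\ge2$. The drift $\widehat b(x)=-x+h\tanh(hx)$ has profile $1-2h/r$, with load $\Lambda_R=h^2/2$ at $R=8h$. It also has a directional certificate with $\alpha=h^{-2}$, $L=h^2/2$ and $\Lambda\le h^2/2+1$.
\begin{enumerate}
\item[(a)] If this flow satisfies (S1) for all times, with any finite $K$, then $\rho\le3he^{-h^2/2}$.
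\item[(b)] There are Lipschitz ideal drifts with arbitrarily small constant residual $\eta_t=\eta>0$ such that, for $\widetilde\mu_0=\mu_0$ and $\zeta=0$,
\[
\lim_{T\to\infty}\W_1(\widetilde\mu_T,\mu_T)\ge\tfrac45\sqrt h\,e^{\Lambda_R/2}\,\eta .
\]
\item[(c)] For every $\beta>0$, there is a learned drift on $[0,\log2]$ with profile $1-\beta/r$, hence with load $\Lambda_R=\beta^2/8$, for which
\[
\sup_{x\ne y}\frac{\W_1(\delta_xP_{0,\log2},\delta_yP_{0,\log2})}{|x-y|}\ge\frac{3}{16}\Lambda_R .
\]
\end{enumerate}
\end{proposition}

Part (a) shows that the exponent of the rate is optimal in Theorems~\ref{thm:iso} and \ref{thm:gen}. Part (b) does the same for the residual term of Theorem~\ref{thm:main}. Part (c) shows that the bound $K_R\lesssim1+\Lambda_R$ is optimal up to a universal constant.

\section{Conclusion}

The load bounds the energy needed to steer two learned trajectories together, and this interpretation does not depend on isotropy. It gives a propagation theorem for diffusion matrices of any rank, with the same leading exponent as reflection coupling. A large load makes forgetting exponentially slow. It amplifies the initial $\W_1$ error only polynomially, and it amplifies a persistent score error by the square root of the forgetting time.

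\begin{thebibliography}{99}\small
\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. \emph{Bull. Sci. Math.} 130, 2006.
\bibitem{BG} S. Bobkov, F. G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.} 163, 1999.
\bibitem{BKS} O. Butkovsky, A. Kulik, M. Scheutzow. Generalized couplings and ergodic rates for SPDEs and other Markov models. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. \emph{ICLR}, 2023.
\bibitem{DGW} H. Djellout, A. Guillin, L. Wu. Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Ann. Probab.} 32, 2004.
\bibitem{CLD} T. Dockhorn, A. Vahdat, K. Kreis. Score-based generative modeling with critically-damped Langevin diffusion. \emph{ICLR}, 2022.
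\bibitem{Dupuis} B. Dupuis, T. Farghly, M. Haddouche, A. Durmus, U. Simsekli. Tightening the score matching gap for diffusion models. arXiv:2607.04442.
\bibitem{Eberle} A. Eberle. Reflection couplings and contraction rates for diffusions. \emph{Probab. Theory Related Fields} 166, 2016.
\bibitem{EGZ} A. Eberle, A. Guillin, R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. \emph{Ann. Probab.} 47, 2019.
\bibitem{Follmer} H. F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.
\bibitem{HMS} M. Hairer, J. Mattingly, M. Scheutzow. Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. \emph{Probab. Theory Related Fields} 149, 2011.
\bibitem{LR} T. Lindvall, L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14, 1986.
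\bibitem{Lu} Y. Lu. Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity. arXiv:2612.47142.
\bibitem{LW} D. Luo, J. Wang. Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift. arXiv:1407.1986.
\bibitem{LH} Z. Lyu, Z. Huang. Load--reserve Wasserstein propagation for isotropic diffusion samplers. arXiv:2603.19670.
\bibitem{Mon} P. Monmarch\'e. Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity. arXiv:2603.00773.
\bibitem{Schuh} K. Schuh. Global contractivity for Langevin dynamics with distribution-dependent forces and uniform in time propagation of chaos. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 60, 2024.
\bibitem{Strasman} S. Strasman, G. Cardoso, S. Le Corff, V. Lemaire, A. Ocello. On forgetting and stability of score-based generative models. arXiv:2601.21868.
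\bibitem{Wang} F.-Y. Wang. Exponential contraction in Wasserstein distances for diffusion semigroups with negative curvature. arXiv:1603.05749.
\bibitem{Zimmer} R. Zimmer. Explicit contraction rates for a class of degenerate and infinite-dimensional diffusions. arXiv:1605.07863.
\end{thebibliography}

\appendix

\section{The steered pair}

\begin{proof}[Proof of Lemma~\ref{lem:steer}]
Since $k$ is nonincreasing,
\begin{equation}\label{eq:kr}
k(r)r^2\le2\int_0^rk(\ell)\ell\,d\ell\le4\Lambda .
\end{equation}
Together with $k\le L$, this gives $|v|\le2\sigma_+\sqrt{L\Lambda}$. The square root of a nonnegative $C^2$ function is locally Lipschitz, so $v$ is locally Lipschitz in $(x,y)$, uniformly in time. The steered equation therefore has a unique global strong solution.

\emph{(i)} Write $N_t$ for $N_t(X_t,Y_t)$. By \eqref{eq:cert}, its drift is
\begin{equation}\label{eq:drift}
\mathcal LN-2\nu^x\cdot v+2\nu^y\cdot v=\mathcal LN-4k|\nu|^2\le-2k|\nu|^2-2\alpha N ,
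\end{equation}
where $k=k(\sqrt N)$. So $e^{2\alpha t}N_t$ is a nonnegative local supermartingale, and hence a supermartingale. This gives the first bound.

Let $V(N)=\int_0^{\sqrt N}k(\ell)\ell\,d\ell$. It is $C^1$ and concave, with $V'(N)=\frac12k(\sqrt N)$. In the It\^o--Tanaka formula for $V(N_t)$, the second-order term is nonpositive. By \eqref{eq:drift}, the first-order drift is at most $-k^2|\nu|^2=-|v|^2$. Thus $V(N_t)+\int_s^t|v|^2$ is a nonnegative supermartingale, and
\[
\|v\|^2\le V(N_s)\le\min\{2\Lambda,\,LN_s/2\}.
\]

\emph{(ii)} The feedback is bounded, so Girsanov's theorem applies. Under $\mathcal E^+\Prob$, the process $B-\int v$ is a Brownian motion and $X$ solves the learned equation. Under $\mathcal E^-\Prob$, the same holds for $B+\int v$ and $Y$.

\emph{(iii)} Put $U=\mathcal E^+\wedge\mathcal E^-=\exp(-|M|-\frac12\int_s^t|v|^2)$. Then $-\log U\ge0$, and $\E[-\log U]\le\lambda$ by (i) and the It\^o isometry. By Markov's inequality, the event $\mathcal A=\{U\ge e^{-1-\lambda}\}$ has probability at least $1/(1+\lambda)$. In the non-additive case take $G=p\mathbf 1_{\mathcal A}/\Prob(\mathcal A)$. Then
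\[
G\le(1+\lambda)p\mathbf 1_{\mathcal A}=e^{-1-\lambda}\mathbf 1_{\mathcal A}\le U,
\]
and the claim follows from (i).

In the additive case, $X-Y$ has no martingale part. Both estimates in (i) then hold pathwise:
\[
|X_t-Y_t|\le\chi e^{-\alpha(t-s)}r,\qquad \int_s^t|v|^2\le2\Lambda .
\]
Write the martingale $\int v\cdot dB$ as a time change of a Brownian motion $W$. The process $e^{-|W_\ell|-\ell/2}$ is a minimum of two martingales, so it is a supermartingale. Optional stopping gives
\[
\E U\ge\E e^{-|W_{2\Lambda}|-\Lambda}=2\Phi(-\sqrt{2\Lambda})\ge p .
\]
Take $G=pU/\E U$.
\end{proof}

\section{Response to a control}

Property (S2) has an additive defect $D$. The next lemma removes it from expectations.

\begin{lemma}\label{lem:resp}
Assume (S2). Let $f$ be bounded and Borel with modulus $c(D+r)$. If $Z$ has control $u$ on $[s,t]$, with any initial law, then
\[
\big|\E[f(Z_t)-P_{s,t}f(Z_s)]\big|\le8cD\|u\| .
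\]
\end{lemma}

\begin{proof}
Scale $f$ so that $cD=1$.

\emph{Concentration.} Let $X$ be the learned process started from $x$ at time $s$, in its Brownian filtration, and put $\xi=f(X_t)-P_{s,t}f(x)$. For $\theta\in\R$, let $d\mathbb Q=e^{\theta\xi}d\Prob/\E e^{\theta\xi}$. This density is bounded above and away from zero. By martingale representation, it equals $\exp(\int\gamma\cdot dB-\frac12\int|\gamma|^2)$ for a square-integrable process $\gamma$.

Under $\mathbb Q$, the process $B'=B-\int\gamma$ is a Brownian motion and $X$ has control $\gamma$. Taking the $\mathbb Q$-expectation of the log-density gives
\[
\log\E e^{\theta\xi}=\theta\,\E_{\mathbb Q}\xi-\tfrac12\|\gamma\|_{\mathbb Q}^2 .
\]
Let $X'$ be the unforced solution from $x$ driven by $B'$. By (S2),
\[
|\E_{\mathbb Q}\xi|\le\E_{\mathbb Q}|f(X_t)-f(X'_t)|\le2+\|\gamma\|_{\mathbb Q}.
\]
Hence $\log\E e^{\theta\xi}\le2|\theta|+\theta^2/2$. For $|\theta|\ge1$, this is at most $\frac52\theta^2$. For $|\theta|\le1$, expand the exponential and use $\E\xi=0$ to get
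\[
\E e^{\theta\xi}\le1+\theta^2\E e^{|\xi|}\le1+2e^{5/2}\theta^2 .
\]
So $\E e^{\theta\xi}\le e^{25\theta^2}$ for all $\theta$ and all $x$.

\emph{Change of measure.} Now put $\xi=f(Z_t)-P_{s,t}f(Z_s)$, and first assume that $\int_s^t|u|^2$ is bounded. Under the density $\mathcal E=\exp(-\int_s^t u\cdot dB-\frac12\int_s^t|u|^2)$, the process $Z$ is unforced. Conditioning at time $s$ gives $\E[\mathcal Ee^{\theta\xi}]\le e^{25\theta^2}$. By Jensen's inequality,
\[
\theta\,\E\xi-\tfrac12\|u\|^2\le25\theta^2\qquad(\theta\in\R).
\]
Therefore $|\E\xi|\le\sqrt{50}\,\|u\|$.

For general $u$ with $\|u\|<\infty$, switch the control off when its energy reaches $j$, and continue with the unforced equation. The resulting process equals $Z$ with probability tending to one as $j\to\infty$. Since $f$ is bounded, the estimate passes to the limit.
\end{proof}

\section{Two-scale stability}

\subsection{Scalar noise}

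\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Drop the subscript $R$ from $\varphi,a,m,\rho,K$. The cost $\varphi$ is concave with $a\le\varphi'\le1$, and $\varphi'=a$ beyond $R$. Hence $1\le K\le1/a$, and
\begin{equation}\label{eq:chord}
r\le K\varphi(r)\quad(r\le R),\qquad K\varphi(r)\le\min\{Kr,\,R+r\}\quad(r\ge0).
\end{equation}

\emph{Reflection.} This step is from \cite{Eberle,LH}. For a.e.\ $r$, the quantity $2\sigma_-^2\varphi''-\bar\kappa r\varphi'$ is at most $-\sigma_-^2\varphi'/R$ if $r<R$, and at most $-mar$ if $r>R$. In both cases it is at most $-\rho\varphi$. Under reflection coupling, the distance $r_t$ has drift at most $-\bar\kappa(r_t)r_t$ and diffusion coefficient $2\sigma_t$ until it is absorbed at zero. Since $\varphi'$ is absolutely continuous and $\varphi''\le0$, the It\^o--Tanaka and occupation formulas show that $e^{\rho t}\varphi(r_t)$ is a supermartingale.

\emph{Synchronous coupling.} By continuity of $\widehat b_t$, the bound $\langle\widehat b_t(x)-\widehat b_t(y),x-y\rangle\le-m|x-y|^2$ holds whenever $|x-y|\ge R$. Suppose two copies share their noise and one has control $u$. Their distance is absolutely continuous, and $\dot r\le-mr+\sigma_+|u|$ a.e.\ on $\{r>R\}$. If $r_s=0$, then
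\[
r_t\le R+\sigma_+\int_s^te^{-m(t-\ell)}|u_\ell|\,d\ell ,
\]
and Cauchy--Schwarz gives (S2). If $u=0$, then
\begin{equation}\label{eq:sync}
r_t\le\max\{R,\,e^{-m(t-s)}r_s\}.
\end{equation}

\emph{Switching.} Suppose $r_s\le R$. Use reflection until the first time $\tau$ at which the distance is $0$ or $R$, and use synchronous coupling afterwards. By \eqref{eq:sync}, $r_t\le r_{t\wedge\tau}\le R$. Then \eqref{eq:chord} and optional stopping give
\begin{equation}\label{eq:switch}
\E r_t\le K\,\E\varphi(r_{t\wedge\tau})\le K\varphi(r_s).
\end{equation}

\emph{Proof of (S1).} Let $f$ be bounded and $1$-Lipschitz, and put $t_0=m^{-1}\log(1/a)$. Since $\rho t_0\le a\log(1/a)\le1/e$, we have $e^{\rho t_0}\le2$.

For any $s\le t$, the bounds \eqref{eq:chord}--\eqref{eq:switch} show that $P_{s,t}f$ has modulus $\min\{Kr,R+r\}$. This proves (S1) when $t-s\le t_0$.

When $t-s>t_0$, the function $P_{t-t_0,t}f$ has modulus $K\varphi$. For $r\le R$, this is \eqref{eq:switch}. For $r\ge R$, it follows from \eqref{eq:sync} and $\max\{R,ar\}\le K\varphi(r)$. Reflection on $[s,t-t_0]$ now shows that $P_{s,t}f$ has modulus $e^{-\rho(t-s-t_0)}K\varphi$. With \eqref{eq:chord}, this gives (S1).

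\emph{Bounds on $K$.} If $\bar\kappa\ge-H$, then $\varphi'\ge e^{-3/4}$ on $[0,R\wedge(\sigma_-/\sqrt H)]$, which gives the first bound. For the inverse-radius profile, $\Lambda_R=\beta^2/(4\alpha\sigma_-^2)$ and $\varphi'(r)\ge e^{-1/2-\beta r/(2\sigma_-^2)}$. With $\theta=\beta R/(2\sigma_-^2)=8\Lambda_R$, integration gives
\[
K\le\frac{\sqrt e\,\theta}{1-e^{-\theta}}\le\sqrt e\,(1+\theta).\qedhere
\]
\end{proof}

\subsection{General noise}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We may assume that $k$ is Lipschitz. Indeed, $k_\delta(r)=\delta^{-1}\int_{r-\delta}^rk(\ell_+)\,d\ell$ is Lipschitz and nonincreasing, and $k(r)\le k_\delta(r)\le k((r-\delta)_+)\le L$. Its load tends to $\Lambda$ as $\delta\downarrow0$, and all constants in the theorem are continuous in the load.

\emph{Step 1: synchronous bounds.} By \eqref{eq:cert} and \eqref{eq:kr}, $\mathcal LN\le8\Lambda\sigma_+^2-2\alpha N$. For two unforced copies with the same noise, localization and Gr\"onwall's lemma give
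$\E N_t\le e^{-2\alpha(t-s)}N_s+4\Lambda\sigma_+^2/\alpha$. Hence, for bounded Lipschitz $f$,
\begin{equation}\label{eq:coarse}
P_{s,t}f\text{ has modulus }\Lip(f)\,\big(D+\chi e^{-\alpha(t-s)}r\big).
\end{equation}
A control $u$ on the first copy adds $2\nu^x\cdot u\le\alpha N+\sigma_+^2|u|^2/\alpha$ to the drift of $N$. Starting from $N_s=0$, we obtain $\E N_t\le\sigma_+^2(8\Lambda+\|u\|^2)/\alpha$. This proves (S2).

\emph{Step 2: small distances.} Let $f$ be bounded and Lipschitz, with modulus $D+r$. The two components of the steered pair have controls $-v$ and $v$. Applying Lemma~\ref{lem:resp} to each gives
\[
|P_{s,t}f(x)-P_{s,t}f(y)|\le16D\|v\|+\Lip(f)\,\E|X_t-Y_t| .
\]
By Lemma~\ref{lem:steer}(i), $16D\|v\|\le12\chi D\sqrt L\,|x-y|\le\frac14K|x-y|$. Therefore
\begin{equation}\label{eq:fine}
\Lip(P_{s,t}f)\le\tfrac14K+\chi e^{-\alpha(t-s)}\Lip(f).
\end{equation}

\emph{Step 3: one block.} Put
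\[
\varepsilon=\frac p4,\qquad \tau=\frac1\alpha\log\big(18\chi K(1+\lambda)\big),
\]
so that $\rho=p/(2\tau)$ and $\chi e^{-\alpha\tau}=1/(18K(1+\lambda))$. Let $\mathcal C$ be the set of bounded functions with modulus $\min\{Kr,D+\varepsilon r\}$. We claim that $P=P_{s,s+\tau}$ maps $\mathcal C$ into $(1-p/2)\,\mathcal C$.

Let $f\in\mathcal C$. By \eqref{eq:fine}, $\Lip(Pf)\le K/4+1/18\le(1-p/2)K$. For the other bound, split $f=f_1+f_2$ with
\[
f_2(x)=\inf_y\{f(y)+\varepsilon|x-y|\}.
\]
Then $\Lip(f_2)\le\varepsilon$, $0\le f_1\le D$ and $\Lip(f_1)\le2K$. By Lemma~\ref{lem:steer}(ii) and (iii),
\begin{align*}
Pf_1(x)-Pf_1(y)&=\E[(\mathcal E^+-G)f_1(X)]-\E[(\mathcal E^--G)f_1(Y)]+\E[G(f_1(X)-f_1(Y))]\\
&\le(1-p)D+2K(1+\lambda)\,p\,\chi e^{-\alpha\tau}r\\
&=(1-p)D+\tfrac49\varepsilon r ,
\end{align*}
where $X,Y$ are taken at time $s+\tau$ and $r=|x-y|$. By \eqref{eq:coarse}, $Pf_2(x)-Pf_2(y)\le\varepsilon D+\varepsilon r/18$. Adding the two bounds gives
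\[
Pf(x)-Pf(y)\le(1-\tfrac34p)D+\tfrac12\varepsilon r\le(1-\tfrac12p)(D+\varepsilon r).
\]
Exchanging $x$ and $y$ completes the proof of the claim.

\emph{Step 4: iteration.} Put $t_0=\alpha^{-1}\log(\chi/\varepsilon)$. We have $\alpha\tau\ge\max\{\log(4\chi),\log18\}$, $p\le\frac12$ and $p\log(1/p)\le1/e$. Hence
\begin{equation}\label{eq:burn}
\rho(t_0+\tau)\le p+\frac{1}{2e\log18}<\log2 .
\end{equation}
Let $f$ be bounded and $1$-Lipschitz. By \eqref{eq:coarse} and \eqref{eq:fine}, $P_{s,t}f$ has modulus $\min\{Kr,D+\chi e^{-\alpha(t-s)}r\}$ for all $s\le t$. With \eqref{eq:burn}, this proves (S1) when $t-s<t_0$.

Otherwise, write $t-s=j\tau+t'$ with $j$ a nonnegative integer and $t_0\le t'<t_0+\tau$. The same modulus shows that $P_{t-t',t}f\in\mathcal C$. Applying Step 3 to the remaining $j$ blocks gives $P_{s,t}f\in(1-p/2)^j\mathcal C$. Finally, \eqref{eq:burn} gives
\[
(1-p/2)^j\le e^{-\rho j\tau}\le2e^{-\rho(t-s)} .
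\]
Since $\varepsilon\le\chi$, this proves (S1).
\end{proof}

\section{Propagation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a bounded $1$-Lipschitz $f$, and let $\psi_t=P_{t,T}f$. By (S1),
\[
|\widetilde\mu_0(\psi_0)-\mu_0(\psi_0)|\le2Ke^{-\rho T}\W_1(\widetilde\mu_0,\mu_0).
\]
It remains to bound $\Delta=|\E[\psi_T(Z_T)-\psi_0(Z_0)]|$ for a process $Z$ with forcing $w$. We do so in two ways.

\emph{Short blocks.} Divide $[0,T]$ at points $t_i$ with spacing $\delta$. Let $X^i$ be the unforced solution started from $Z_{t_i}$ at time $t_i$, with the same noise as $Z$. Apply It\^o's formula to $(|Z-X^i|^2+\epsilon^2)^{1/2}$, localize, and let $\epsilon\downarrow0$. Since the coefficients are Lipschitz, this gives
\[
\E|Z_{t_{i+1}}-X^i_{t_{i+1}}|\le e^{C_0\delta}\int_{t_i}^{t_{i+1}}\E|w_t|\,dt ,
\]
with $C_0$ independent of $\delta$. By the Markov property, $\E\psi_{t_{i+1}}(X^i_{t_{i+1}})=\E\psi_{t_i}(Z_{t_i})$. By (S1), $\Lip(\psi_{t_{i+1}})\le2Ke^{-\rho(T-t_{i+1})}$. Summing over $i$ and letting $\delta\downarrow0$ yields
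\[
\Delta\le2K\int_0^Te^{-\rho(T-t)}\E|w_t|\,dt .
\]

\emph{Long blocks.} Suppose that $Z$ has control $u=\Sigma^+w$. Put $s_j=(T-j/\rho)_+$, and for each $j\ge0$ with $s_j>0$ put
\[
V_j=\int_{s_{j+1}}^{s_j}e^{-\rho(T-t)}\E|u_t|^2\,dt .
\]
On $[s_{j+1},s_j]$ we have $\|u\|^2\le e^{j+1}V_j$. By (S1), $\psi_{s_j}$ has modulus $2\chi e^{-j}(D+r)$. Apply Lemma~\ref{lem:resp} on each block, and then Cauchy--Schwarz:
\[
\Delta\le16\chi D\sum_je^{(1-j)/2}V_j^{1/2}\le\frac{16e}{\sqrt{e-1}}\,\chi D\Big(\sum_jV_j\Big)^{1/2}.
\]
The numerical constant is less than $34$.

Apply these two bounds to the ideal and implemented processes, and take the supremum over $f$. This proves \eqref{eq:main}.
\end{proof}

\section{Sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $g(x)=\tanh(hx)$. The function $hg$ has modulus $2h\wedge h^2r$, which gives the stated profile and load. It also gives \eqref{eq:cert} with $N=|x-y|^2$, $\alpha=h^{-2}$ and
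\[
k(r)=\tfrac12\big[(h^2\wedge(2h/r))-1+\alpha\big]_+ .
\]
The directional load is at most $\frac14\int_0^\infty[2h-(1-\alpha)r]_+dr=h^2/(2-2\alpha)\le h^2/2+1$.

The learned flow is reversible with respect to
\[
\pi=\tfrac12\mathcal N(h,1)+\tfrac12\mathcal N(-h,1),\qquad \pi(x)=(2\pi)^{-1/2}e^{-(x^2+h^2)/2}\cosh(hx),
\]
and its Dirichlet form is $\int(f')^2d\pi$. The function $g$ is centered under $\pi$. Using $\int_\R\sech^3<1.58$ and $\pi(\{|x|\ge1\})\ge\frac12$, we find
\begin{equation}\label{eq:dirichlet}
I:=\int(g')^2d\pi\le\tfrac23\,he^{-h^2/2},\qquad S:=\int g^2d\pi\ge\tfrac12\tanh^2(1)\ge\tfrac14 .
\end{equation}

\emph{(a)} The spectral theorem and Jensen's inequality give $\int g\,P_{0,t}g\,d\pi\ge Se^{-tI/S}$. Since $g$ is centered and $|g|\le1$, the left side is at most $\Lip(P_{0,t}g)\int|x|\,d\pi$. Under (S1), this is $O(e^{-\rho t})$. Hence $\rho\le I/S\le3he^{-h^2/2}$.

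\emph{(b)} For $0<\varepsilon\le\frac12$, let $\pi_\varepsilon=(1+\varepsilon g)\pi$. This is the same mixture with weights $(1\pm\varepsilon)/2$, so its mean is $\varepsilon h$. Take the Lipschitz drift $b=(\log\pi_\varepsilon)'$ and $\mu_0=\widetilde\mu_0=\pi_\varepsilon$. Then $\mu_t=\pi_\varepsilon$ for all $t$, and \eqref{eq:dirichlet} gives
\[
\eta^2=\int\frac{\varepsilon^2(g')^2}{1+\varepsilon g}\,d\pi\le\tfrac43\,\varepsilon^2he^{-h^2/2}.
\]
By Theorem~\ref{thm:iso}, $\widetilde\mu_T\to\pi$ in $\W_1$. The limiting error is therefore
\[
\W_1(\pi,\pi_\varepsilon)\ge\varepsilon h\ge\tfrac{\sqrt3}2\sqrt h\,e^{h^2/4}\eta .
\]

\emph{(c)} Let $T=\log2$ and $c_t=\frac14\beta e^{t-T}$. The drift $\widehat b_t(x)=-x+2c_t\tanh(c_tx)$ has profile $1-\beta/r$. It is the exact reverse Ornstein--Uhlenbeck drift of a two-component Gaussian mixture. Direct differentiation shows that
\[
\psi_t(x)=e^{t-T}x+(1-e^{2(t-T)})\,c_T\tanh(c_tx)
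\]
solves $\partial_t\psi+\psi''+\widehat b_t\psi'=0$ with $\psi_T(x)=x$. Thus $\psi_0(x)$ is the mean of $\delta_xP_{0,T}$. A difference of means is a lower bound for $\W_1$, and
\[
\psi_0'(0)=\frac12+\frac{3\beta^2}{128}\ge\frac3{16}\Lambda_R .\qedhere
\]
\end{proof}

\section{Limitations}

The propagated distance is $\W_1$, so a bound on $\W_2$ still needs terminal moment or support information. Both certificates are conditions on all pairs of points, and a small score loss does not imply them. Theorem~\ref{thm:gen} requires a bounded nonincreasing $k$. Its rate is optimal in the leading exponent only, and for scalar noise Theorem~\ref{thm:iso} can give a better lower-order factor. We do not know whether the factor $e^{-\sqrt{2\Lambda}}$ is needed for certificates that are not additive.

\end{document}
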